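# A MODIFIED CHOLESKY ALGORITHM WITH DIMENSION-FREE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified Cholesky algorithm replaces a symmetric $n\times n$ matrix $A$ by a nearby positive definite matrix $A+E$ and computes $P(A+E)P^T=LL^T$, with $P$ a permutation matrix. Cheng and Higham compared $\|E\|_2$ with the distance from $A$ to the matrices whose eigenvalues are all at least a tolerance $\delta$. Their a priori bound on the ratio is exponential in $n$. We give a deterministic algorithm with a parameter $p$, a power of 2 with $32\le p\le n^{1/3}$, for which the ratio is at most $\phi(p)=\exp(O(p\log^2p))$ in every unitarily invariant norm, for all $A$ and all $\delta>0$. Moreover, $\lambda_{\min}(A+E)\ge\delta/\phi(p)$ and $\kappa_2(A+E)\le\phi(p)\max(1,\lambda_{\max}(A)/\delta)$. The cost is $n^3/3+O(n^3/p)$ flops, so a ratio that grows arbitrarily slowly with $n$ is attainable at the leading order cost of one Cholesky factorization. The analysis assumes exact arithmetic and charges the customary cubic cost for spectral and singular value decompositions of small blocks. The constants are very large, and the result is a theoretical one.

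**Key words.** modified Cholesky factorization, matrix nearness, unitarily invariant norm, tournament pivoting, block elimination

**AMS subject classification.** 65F05

## 1. Introduction

When a Newton method meets an indefinite Hessian $A\in\mathbb R^{n\times n}$, a standard remedy is to factorize a positive definite matrix $A+E$ instead, with $E$ determined in the course of the factorization. Fix a tolerance $\delta>0$ and, for a given norm, let

$$\mu(A,\delta)=\min\{\,\|\Delta A\|:\Delta A=\Delta A^T,\ \lambda_{\min}(A+\Delta A)\ge\delta\,\}.$$

The four usual objectives for such a modified Cholesky algorithm [4], [21] can be quantified by a single factor $\phi$.

O1. $E=0$ whenever $\lambda_{\min}(A)\ge\delta$.

O2. $\|E\|\le\phi\,\mu(A,\delta)$.

O3. $\lambda_{\min}(A+E)\ge\delta/\phi$ and $\kappa_2(A+E)\le\phi\max(1,\lambda_{\max}(A)/\delta)$.

O4. The algorithm uses $n^3/3+o(n^3)$ flops.

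For the algorithms of Gill, Murray, and Wright [11] and of Schnabel and Eskow [21], [22], the a priori bounds on $E$ involve the size of the entries of $A$ rather than $\mu(A,\delta)$. Cheng and Higham [4], following Moré and Sorensen [18], compute a symmetric indefinite factorization $PAP^T=LDL^T$ and modify the block diagonal factor $D$. For $\lambda_{\min}(A)<0$ their inequalities (3.5), (3.7), and (3.8) give

$$\|E\|_2\le\kappa_2(LL^T)\,\mu_2(A,\delta),\qquad \kappa_2(LL^T)\le(4n^2-3n)(3.781)^{2n-2}.\tag{1.1}$$

Their results on (O1) and (O3) depend on $L$ in a similar way. Fang and O'Leary [8] reduced the worst-case overhead of this approach to $O(n^2)$, but their bounds still involve the conditioning of a triangular factor that is controlled only entrywise.

We show that $\phi$ can be made independent of $n$ at the price of an arbitrarily small relative increase in cost. For any power of two $p$ with $32\le p\le n^{1/3}$, our algorithm satisfies (O1)–(O3) with

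$$\phi=\exp\big(O(p\log^2p)\big)\qquad\text{in}\qquad n^3/3+O(n^3/p)\ \text{flops}$$

(Theorem 4.2). It is deterministic, and the same $E$ satisfies (O2) in all unitarily invariant norms. If $p$ grows slowly with $n$ then (O4) holds as well, with $\phi$ tending to infinity as slowly as we please. To our knowledge no earlier algorithm satisfying (O4) has such a guarantee, even in the 2-norm.

Throughout, arithmetic is exact, matrices are multiplied in the conventional way, and comparisons and square roots count as flops. As is customary [12, Chap. 8], a spectral or thin singular value decomposition (SVD) of an $m\times j$ matrix, $j\le m$, is treated as exact and is charged $O(mj^2)$ flops. We use these decompositions only with $j\le8n/p$. All constants implied by $O(\cdot)$ are absolute.

The approach is to compute a congruence

$$A=XBX^T,\qquad B\ \text{block diagonal},\tag{1.2}$$

with $\kappa_2(X)$ bounded independently of $n$, and then to modify $B$ and appeal to Ostrowski's theorem, as in [4]. A better pivot order alone cannot give the result (Theorem 5.1), and two further ideas are needed.

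First, we let $X$ depart from block triangular form by terms of low rank. In each block elimination step the few directions that would produce large multipliers are treated by orthogonal transformations. Triangular form is restored cheaply once $B$ has been modified.

Second, the pivot search inspects only small principal submatrices. Such a search is cheap, but it can fail on an indefinite matrix. We prove that it fails only when so many eigenvalues are substantially negative that a shift, together with a low rank term, is a nearly optimal perturbation.

## 2. The pivoting strategy

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and $\sigma_i=0$ if $i$ exceeds a dimension of the matrix. For symmetric $M$ we obtain $M_+$ by replacing the negative eigenvalues by zero, and $M\succeq N$ means that $M-N$ is positive semidefinite. For an index set $\mathcal I$, the principal submatrix is $M[\mathcal I]$ and the submatrix of columns is $M_{\mathcal I}$. We use the Weyl and interlacing inequalities [14] freely, most often in the form

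$$\sigma_{j+1}(M)\le c\iff M=M'+M''\ \text{ with }\ \|M'\|_2\le c,\ \operatorname{rank}M''\le j.\tag{2.1}$$

Thus when matrices are added, both the bounds $c$ and the exceptional ranks $j$ add.

Let $p=2^q\ge32$ and $n\ge p^3$. We fix the block sizes

$$r=\lceil n/p^3\rceil,\qquad\rho=2pr,\qquad b=p^2r,\qquad k=b-\rho$$

and the constants

$$\gamma=2p^2,\qquad\Gamma=\gamma^q,\qquad K=\Gamma^5,\qquad\chi=(2K)^{4p}.$$

The constants depend only on $p$, and $\log\chi=O(p\log^2p)$. The block sizes satisfy

$$n\le pb\le2n,\qquad(2q+1)r\le\rho\le b/16,\qquad\rho\le4n/p^2.\tag{2.2}$$

We need the following result on greedy subset selection. It is the case of orthonormal rows in a theorem of Avron and Boutsidis [1, Thm. 3.1], which builds on work of de Hoog and Mattheij [5]. The dagger denotes the pseudoinverse.

**THEOREM 2.1.** *Let $U\in\mathbb R^{h\times d}$ have orthonormal columns and let $d\le b\le h$. A deterministic algorithm finds, in $O(h^3)$ flops, a matrix $J$ consisting of $b$ distinct columns of $I_h$ such that $U^TJ$ has rank $d$ and*

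$$\|(U^TJ)^\dagger\|_F^2\le d\,\frac{h-d+1}{b-d+1}.\qquad\square$$

We take $d=b-r$ and $h\le2b$. The right-hand side is then at most $2b^2/r$, so

$$\sigma_{r+1}\big((U^TJ)^\dagger\big)\le\sqrt2\,b/r\le\gamma.\tag{2.3}$$

The selections are arranged in a binary tree, as in the tournament pivoting of [6], [13].

**ALGORITHM TP** (tournament on principal submatrices). *Given a symmetric matrix $A$ and a set $\mathcal J$ of at least $b$ indices, this algorithm returns a subset $\mathrm{TP}(\mathcal J)$ of exactly $b$ indices.*

1. If $|\mathcal J|\le2b$, set $\mathcal T=\mathcal J$. Otherwise split $\mathcal J$ into $\mathcal J_1$ and $\mathcal J_2$, with sizes differing by at most 1, and set $\mathcal T=\mathrm{TP}(\mathcal J_1)\cup\mathrm{TP}(\mathcal J_2)$.
2. Let the columns of $U$ be orthonormal eigenvectors for the $b-r$ algebraically largest eigenvalues of $A[\mathcal T]$, in decreasing order.
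3. Apply Theorem 2.1 to $U$ and return the members of $\mathcal T$ selected by $J$.

If $|\mathcal J|\le n\le2^qb$, the tree has at most $q$ levels and fewer than $p$ nodes. The cost is therefore $O(pb^3)=O(n^3/p^2)$.

The next lemma says that, up to a term of low rank, the selected columns of a square root of the shifted matrix approximate all its columns with bounded coefficients.

**LEMMA 2.2.** *Let $A$ be symmetric of order $m$, where $b\le m\le n$. Let $\nu\ge0$ be such that $A+\nu I$ has at most $r$ negative eigenvalues, and put $Z=((A+\nu I)_+)^{1/2}$. Let $\mathcal I=\mathrm{TP}(\{1,\dots,m\})$ and $\alpha=\lambda_k(A[\mathcal I])$. Then $\alpha+\nu\ge0$ and*

$$Z=Z_{\mathcal I}F+\Xi+\Theta,\qquad\|F\|_2\le\Gamma,\quad\|\Xi\|_2\le2\Gamma^2\sqrt{\alpha+\nu},\quad\operatorname{rank}\Theta\le\rho.\tag{2.4}$$

*Proof.* Write $A_\nu=A+\nu I$. Then

$$Z^TZ=A_\nu+N,\qquad N\succeq0,\quad\operatorname{rank}N\le r.\tag{2.5}$$

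Every principal submatrix of $A_\nu$ has at most $r$ negative eigenvalues. In particular $\alpha+\nu\ge0$.

Consider a node of the tree, with its set $\mathcal T$, its matrices $U$ and $J$, and its output $\mathcal S$. Put $H=A_\nu[\mathcal T]$ and $t=\lambda_{b-r}(H)\ge0$.

*Step 1: a bound for $t$.* Let $2r<j\le b-r$ and let $U_j$ consist of the first $j$ columns of $U$. We have $H+(-H)_+\succeq\lambda_j(H)U_jU_j^T$, and so

$$A_\nu[\mathcal S]+J^T(-H)_+J\succeq\lambda_j(H)\,(J^TU_j)(J^TU_j)^T.$$

By (2.3), $\|J^TUx\|_2\ge\|x\|_2/\gamma$ on a subspace of codimension at most $r$. Intersecting it with the span of the first $j$ coordinate vectors gives $\sigma_{j-r}(J^TU_j)\ge1/\gamma$. Since $(-H)_+$ has rank at most $r$,

$$\lambda_{j-2r}(A_\nu[\mathcal S])\ge\gamma^{-2}\lambda_j(A_\nu[\mathcal T]).\tag{2.6}$$

The set $\mathcal T$ of the parent node contains $\mathcal S$. We can therefore alternate (2.6) with interlacing along the path to the root, starting from $j=b-r$. The path has at most $q$ nodes, and $b-r-2qr\ge k>0$ by (2.2). Hence $\alpha+\nu\ge\Gamma^{-2}t$. That is, at every node,

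$$\sqrt t\le s:=\Gamma\sqrt{\alpha+\nu}.$$

*Step 2: one node.* Let $F_*=(U^TJ)^\dagger U^T$, so that $U^TJF_*=U^T$. By (2.1) and (2.3) there is an $F_0$ with $\|F_0\|_2\le\gamma$ and $\operatorname{rank}(F_*-F_0)\le r$. Put $G=I-JF_0$. Then $\|G\|_2\le1+\gamma$, and $U^TG=U^TJ(F_*-F_0)$ has rank at most $r$.

Next, $(I-UU^T)H(I-UU^T)\preceq tI$, so (2.5) gives $\sigma_{r+1}(Z_{\mathcal T}(I-UU^T))\le s$. Since

$$Z_{\mathcal T}-Z_{\mathcal S}F_0=Z_{\mathcal T}(I-UU^T)G+Z_{\mathcal T}UU^TG,$$

we obtain

$$Z_{\mathcal T}=Z_{\mathcal S}F_0+\Xi_0+\Theta_0,\qquad\|\Xi_0\|_2\le(1+\gamma)s,\quad\operatorname{rank}\Theta_0\le2r.\tag{2.7}$$

*Step 3: the whole tree.* We claim that at a node whose input satisfies $|\mathcal J|\le2^ib$, with $i\ge1$,

$$Z_{\mathcal J}=Z_{\mathcal S}F+\Xi+\Theta,\qquad\|F\|_2\le\gamma^i,\quad\|\Xi\|_2\le2\gamma^is,\quad\operatorname{rank}\Theta\le2(2^i-1)r.$$

At a leaf this follows from (2.7). At any other node, induction gives

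$$Z_{\mathcal J}=Z_{\mathcal T}\operatorname{diag}(F_1,F_2)+[\Xi_1,\Xi_2]+[\Theta_1,\Theta_2],$$

where the matrices from the two children obey the bounds for $i-1$. Now substitute (2.7). The coefficient matrix $F_0\operatorname{diag}(F_1,F_2)$ has norm at most $\gamma^i$. The bounded terms have total norm at most $(1+\gamma)\gamma^{i-1}s+4\gamma^{i-1}s\le2\gamma^is$. The remaining terms have total rank at most $2r+4(2^{i-1}-1)r=2(2^i-1)r$. This proves the claim, and (2.4) is the case $i=q$. □

## 3. The elimination step

To isolate the dominant part of a Schur complement we use the block incremental SVD [2], [3]. The telescoping argument below is familiar from the analysis of such methods and of Frequent Directions [16]. We include it to have the bound in the form required.

**LEMMA 3.1.** *Given $M\in\mathbb R^{m\times m}$ and $1\le\ell\le m$, one can compute in $O(m^2\ell)$ flops a matrix $Y\in\mathbb R^{m\times\ell}$ with orthonormal columns and a number $\beta$ such that*

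$$\|(I-YY^T)M\|_2\le\beta\le\lceil m/\ell\rceil^{1/2}\sigma_{\ell+1}(M).$$

*Proof.* Split $M$ into $h=\lceil m/\ell\rceil$ blocks $M_j$ of $\ell$ columns, padding with zeros, and put $B_0=0$. For $j=1,\dots,h$ compute the SVD of $[B_{j-1},M_j]$, at a cost of $O(m\ell^2)$ flops. Let $Y_j$ and $\Sigma_j$ contain its $\ell$ leading left singular vectors and singular values, let $\beta_j$ be the next singular value, and set $B_j=Y_j\Sigma_j$. Then

$$B_{j-1}B_{j-1}^T+M_jM_j^T=B_jB_j^T+R_j,\qquad R_j\succeq0,\quad\|R_j\|_2=\beta_j^2.$$

By induction the left-hand side is $\preceq\sum_{i\le j}M_iM_i^T\preceq MM^T$, so $\beta_j\le\sigma_{\ell+1}(M)$. Summing over $j$ gives $MM^T=B_hB_h^T+\sum_jR_j$. Take $Y=Y_h$ and $\beta^2=\sum_j\beta_j^2$. □

The following algorithm selects $b$ indices but eliminates only $k=b-\rho$ directions. Postponing unsuitable pivots is an old device [7]. Exceptional singular directions of a pivot block are also treated separately in the method analyzed in [17], there by perturbing the matrix. Here the transformation is an exact congruence.

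**ALGORITHM BE** (block elimination). *Given a symmetric matrix $A$ of order $m$, where $3b<m\le n$, this algorithm either rejects $A$ or returns a diagonal matrix $D$ of order $k$ and a symmetric matrix $A'$ of order $m-k$.*

1. Move the indices $\mathrm{TP}(\{1,\dots,m\})$ to the front by a permutation $\Pi$, and write
$$\Pi A\Pi^T=\begin{bmatrix}A_{11}&A_{21}^T\\A_{21}&A_{22}\end{bmatrix},\qquad A_{11}=V_1\Lambda_1V_1^T+V_2\Lambda_2V_2^T\in\mathbb R^{b\times b}.$$
The second formula is a spectral decomposition with the $k$ largest eigenvalues in $\Lambda_1$. Put $\alpha=\lambda_k(A_{11})$. **Reject** if $\alpha\le0$.

2. Form $W=A_{21}V_1\Lambda_1^{-1}V_1^T$ and let $U$ contain its $2\rho$ leading left singular vectors. Put $W_1=UU^TW$ and $W_0=W-W_1$. **Reject** if $\|W_0\|_2>K$.

3. Form
$$C=A_{21}-W_0A_{11},\qquad S=A_{22}-WA_{21}^T+W_1A_{11}W_1^T.$$
Apply Lemma 3.1 to $S$ with $\ell=7\rho$, obtaining $Y$ and $\beta$. **Reject** if $\beta>K\alpha$.

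4. By Householder QR factorization find an orthogonal $Q=[Q_1,Q_2]$, kept in factored form, such that $Q_1$ has $10\rho$ columns and $Q_2^T[Y,\,U,\,A_{21}V_2]=0$. Compute the spectral decomposition
$$H:=\begin{bmatrix}A_{11}&C^TQ_1\\Q_1^TC&Q_1^TSQ_1\end{bmatrix}=\Omega\operatorname{diag}(D,D')\,\Omega^T,$$
with the $k$ largest eigenvalues in $D$.

5. Put $[G_1,G_2]=[0,\,Q_2^TSQ_1]\,\Omega$, where $G_1$ has $k$ columns. Return $D$ and
$$A'=\begin{bmatrix}D'&G_2^T\\G_2&Q_2^TSQ_2-G_1D^{-1}G_1^T\end{bmatrix}.$$

We first describe what the step achieves and what it costs.

**LEMMA 3.2.** *Algorithm BE uses at most $\frac13\big(m^3-(m-k)^3\big)+O(n^3/p^2)$ flops. If it does not reject, then $D$ is positive definite and*

$$\Pi A\Pi^T=T\operatorname{diag}(D,A')\,T^T,\qquad\|T\|_2,\ \|T^{-1}\|_2\le(2K)^2,\tag{3.1}$$

*where*

$$T=\begin{bmatrix}I_b&0\\W_0&I\end{bmatrix}\begin{bmatrix}I_b&0\\0&Q\end{bmatrix}\begin{bmatrix}\Omega&0\\0&I\end{bmatrix}\begin{bmatrix}I_k&0&0\\0&I_{11\rho}&0\\G_1D^{-1}&0&I\end{bmatrix}.\tag{3.2}$$

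*Proof.* The definition of $W$ gives $WA_{21}^T=WA_{11}W^T$. Multiplying on the left by $I-UU^T$ gives $W_0A_{21}^T=W_0A_{11}W^T$. Consequently

$$A_{22}-W_0A_{21}^T-A_{21}W_0^T+W_0A_{11}W_0^T=S.$$

Congruence with the inverse of the first factor in (3.2) therefore takes $\Pi A\Pi^T$ to $\left[\begin{smallmatrix}A_{11}&C^T\\C&S\end{smallmatrix}\right]$. Since $C=A_{21}V_2V_2^T+UU^TWA_{11}$, we have $Q_2^TC=0$. The next two factors thus produce

$$\begin{bmatrix}D&0&G_1^T\\0&D'&G_2^T\\G_1&G_2&Q_2^TSQ_2\end{bmatrix},$$

and the last factor eliminates $G_1$. This proves the identity in (3.1).

By interlacing, $D\succeq\alpha I$. Also $\|G_1\|_2\le\|Q_2^TS\|_2\le\beta$, because $Q_2^TY=0$. Hence $\|G_1D^{-1}\|_2\le K$. The two triangular factors in (3.2) and their inverses have norm at most $1+K$, and the other two factors are orthogonal. The bounds in (3.1) follow.

The matrix $A_{22}-WA_{21}^T$ is symmetric, so forming it takes $(m-b)^2b+O(mb)$ flops, and

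$$(m-b)^2b\le(m-k)^2k+n^2\rho\le\tfrac13\big(m^3-(m-k)^3\big)+n^2\rho.$$

There are four other operations on the whole trailing matrix:

- adding $W_1A_{11}W_1^T$, which factors through the $2\rho$ columns of $U$;
- applying Lemma 3.1;
- forming $Q^TSQ$;
- subtracting $G_1D^{-1}G_1^T$, which factors through the $10\rho$ columns of $Q_2^TSQ_1$.

Each costs $O(m^2\rho+mb^2)$. Apart from Algorithm TP, everything else costs $O(mb^2)$. By (2.2) these amounts, the term $n^2\rho$, and the cost of Algorithm TP are all $O(n^3/p^2)$. □

Although $T$ is not triangular, a Cholesky factorization can be carried back through it cheaply.

**LEMMA 3.3.** *Suppose that Algorithm BE has not rejected. Let $\widehat D$ be diagonal and positive definite of order $k$. Let $\widehat A'$ be positive definite of order $m-k$, with a given permuted Cholesky factorization $P'\widehat A'P'^T=L'L'^T$. Then a permuted Cholesky factorization of*

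$$\widehat A=\Pi^TT\operatorname{diag}(\widehat D,\widehat A')\,T^T\Pi$$

*can be computed in $O(n^3/p^2)$ flops.*

*Proof.* Partition $T=[T_1,T_2,T_3]$, where $T_1$ has $k$ columns and $T_2$ has $11\rho$. From (3.2) we can form $T_1$ and $T_2$ in $O(mb^2)$ flops, and $T_3=\left[\begin{smallmatrix}0\\Q_2\end{smallmatrix}\right]$. Since $Q$ is a product of at most $10\rho$ reflections, $Q-I$ can be written as a sum of at most $10\rho$ rank-one matrices in $O(m\rho^2)$ flops. We therefore have explicitly

$$[T_2,T_3]=\begin{bmatrix}0\\I_{m-k}\end{bmatrix}+F_1F_2^T,$$

where $F_1$ and $F_2$ have at most $21\rho$ columns.

Put $P=\operatorname{diag}(I_k,P')\Pi$. Then $P\widehat AP^T=MM^T$, where

$$M=\operatorname{diag}(I_k,P')\,T\operatorname{diag}(\widehat D^{1/2},P'^TL')=\begin{bmatrix}M_{11}&0\\M_{21}&L'\end{bmatrix}+\widetilde F_1\widetilde F_2^T.$$

Here $\widetilde F_1=\operatorname{diag}(I_k,P')F_1$ and $\widetilde F_2^T=[0,\,F_2^TP'^TL']$, and these cost $O(m^2\rho)$ flops.

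Orthogonal transformations from the right do not change $MM^T$. One such transformation of the first $k$ columns makes $M_{11}$ lower triangular, in $O(mb^2)$ flops. A lower triangular matrix plus a rank-one matrix can be reduced to lower triangular form by $2(m-1)$ plane rotations from the right, in $O(m^2)$ flops [10], [12, section 6.5.1]. We absorb the rank-one terms of $\widetilde F_1\widetilde F_2^T$ in this way one at a time, applying the rotations also to the remaining rows of $\widetilde F_2^T$. This costs $O(m^2\rho)$ in all. Finally, we change the signs of columns to make the diagonal positive. □

The last lemma of this section explains what a rejection means: all but $2b$ singular values of $A$ are bounded by a constant times the modulus of its $(r+1)$st smallest eigenvalue, and that eigenvalue is nonpositive.

**LEMMA 3.4.** *If Algorithm BE rejects $A$, then $\lambda_{m-r}(A)\le0$ and*

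$$\sigma_{2b+1}(A)\le8\Gamma^4\,|\lambda_{m-r}(A)|.$$

*Proof.* Put $\nu=\max(0,-\lambda_{m-r}(A))$, so that Lemma 2.2 applies. After relabeling we may take $\Pi=I$. We first show that the algorithm does not reject if $\alpha>\nu$.

Assume $\alpha>\nu$. The test in step 1 is then passed. Write $Z=[Z_1,Z_2]$, where $Z_1$ has $b$ columns, and restrict $F$, $\Xi$, and $\Theta$ in (2.4) to their last $m-b$ columns. With $G=\left[\begin{smallmatrix}-F\\I\end{smallmatrix}\right]$ we have

$$ZG=\Xi+\Theta,\qquad\|\Xi\|_2^2\le8\Gamma^4\alpha,\qquad\|G\|_2^2\le1+\Gamma^2.$$

By (2.5), $A=Z^TZ-\nu I-N$. Hence

$$R:=A_{21}^T-A_{11}F=[I_b,0]\,AG=Z_1^T(\Xi+\Theta)+\nu F-[I_b,0]\,NG.$$

Let $\Psi=\Lambda_1^{-1/2}V_1^T$, so that $\|\Psi\|_2=\alpha^{-1/2}$. The matrix $\Psi Z_1^TZ_1\Psi^T$ differs from $I+\nu\Lambda_1^{-1}$ by a matrix of rank at most $r$. Therefore $\sigma_{r+1}(\Psi Z_1^T)\le\sqrt2$, and (2.1) gives

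$$\sigma_{\rho+2r+1}(\Psi R)\le\sqrt2\,\|\Xi\|_2+\nu\alpha^{-1/2}\Gamma\le5\Gamma^2\sqrt\alpha.\tag{3.3}$$

Now $W^T=V_1V_1^TF+\Psi^T(\Psi R)$ and $2r\le\rho$, so

$$\|W_0\|_2=\sigma_{2\rho+1}(W)\le\Gamma+5\Gamma^2\le K.$$

The test in step 2 is passed.

For step 3 we use the identities

$$G^TAG=A_{22}-A_{21}F-F^TR,$$

$$(\Psi R)^T(\Psi R)=WA_{21}^T-A_{21}V_1V_1^TF-F^TV_1V_1^TR.$$

Subtracting the second from the first gives

$$S=G^TAG-(\Psi R)^T(\Psi R)+\big(A_{21}V_2V_2^TF+F^TV_2V_2^TR+W_1A_{11}W_1^T\big).\tag{3.4}$$

The last group of terms has rank at most $4\rho$. Also

$$G^TAG=(\Xi+\Theta)^T(\Xi+\Theta)-\nu G^TG-G^TNG,$$

and so

$$\sigma_{\rho+r+1}(G^TAG)\le8\Gamma^4\alpha+(1+\Gamma^2)\alpha\le9\Gamma^4\alpha.$$

Combine this with (3.3) and (3.4). The exceptional ranks total $6\rho+3r\le7\rho$, whence $\sigma_{7\rho+1}(S)\le34\Gamma^4\alpha$. Since $\lceil m/(7\rho)\rceil\le p^2$, Lemma 3.1 gives

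$$\beta\le34p\,\Gamma^4\alpha\le K\alpha.$$

The test in step 3 is passed.

A rejection thus implies $\alpha\le\nu$. In that case (2.4) and (2.5) yield

$$\lambda_{b+\rho+1}(A)\le\sigma_{b+\rho+1}(Z)^2\le4\Gamma^4(\alpha+\nu)\le8\Gamma^4\nu.\tag{3.5}$$

At most $r$ eigenvalues of $A$ lie below $-\nu$, and $b+\rho+r\le2b$. Hence $\sigma_{2b+1}(A)\le8\Gamma^4\nu$.

It remains to check that $\lambda_{m-r}(A)=-\nu$. For $\nu>0$ this is the definition of $\nu$. For $\nu=0$ we have $0\le\lambda_{m-r}(A)\le\lambda_{b+\rho+1}(A)\le0$, by (3.5) and $m>3b$. □

## 4. The modified Cholesky algorithm

For every unitarily invariant norm,

$$\mu(A,\delta)=\|(\delta I-A)_+\|.\tag{4.1}$$

Indeed, $(\delta I-A)_+$ is a feasible perturbation, and every feasible $\Delta A$ satisfies $\sigma_i(\Delta A)\ge\lambda_i(\Delta A)\ge\lambda_i(\delta I-A)$. For the 2-norm and the Frobenius norm this well-known formula is [4, Thm. 3.1].

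Following [4], we relate the eigenvalues of congruent matrices by the next result [14, Thm. 4.5.9].

**THEOREM 4.1** (Ostrowski). *If $A=XBX^T$, with $B$ symmetric and $X$ nonsingular, then for each $i$ we have $\lambda_i(B)=\theta_i\lambda_i(A)$, where $\|X\|_2^{-2}\le\theta_i\le\|X^{-1}\|_2^2$.* □

**ALGORITHM DF** (dimension-free modified Cholesky factorization). *Given a symmetric $A\in\mathbb R^{n\times n}$, a tolerance $\delta>0$, and a power of two $p$ with $32\le p\le n^{1/3}$, this algorithm computes a permutation matrix $P$ and a lower triangular $L$ such that $P(A+E)P^T=LL^T$.*

1. Apply Algorithm BE to $A$, then to the returned matrix $A'$, and so on, until the current matrix $A_*$ has order at most $3b$ or is rejected. Let $D_*$ be the direct sum of the diagonal matrices returned, and put $B=\operatorname{diag}(D_*,A_*)$.

2. Put $\delta'=\delta/\chi^2$.

   (a) If $A_*$ has order at most $3b$, set $\Delta B=(\delta'I-B)_+$.

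   (b) If $A_*$ was rejected, apply Lemma 3.1 to $A_*$ with $\ell=2b$, obtaining $Y$ and $\beta$. With $H=Y^TA_*Y$, set
$$\Delta B=\operatorname{diag}\big(0,\,Y(-H)_+Y^T\big)+(3\beta+\delta')I_n.$$

3. Write $B+\Delta B=\operatorname{diag}(\widehat D_*,\widehat A_*)$, where $\widehat D_*$ is diagonal. Compute the Cholesky factorization of $\widehat A_*$. Then apply Lemma 3.3 to the completed elimination steps in reverse order, using the corresponding parts of $\widehat D_*$.

As in [4], the perturbation $E$ is not formed explicitly.

**THEOREM 4.2.** *Let $A\in\mathbb R^{n\times n}$ be symmetric, let $\delta>0$, and let $p$ be a power of 2 with $32\le p\le n^{1/3}$. Put $\phi(p)=\chi^9=\exp(O(p\log^2p))$. In the model of computation of section 1, Algorithm DF computes $P(A+E)P^T=LL^T$ in at most*

$$n^3/3+O(n^3/p)$$

*flops. The perturbation $E$ is positive semidefinite, and for every unitarily invariant norm*

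$$\|E\|\le\phi(p)\,\mu(A,\delta).\tag{4.2}$$

*In particular, $E=0$ if $\lambda_{\min}(A)\ge\delta$. Furthermore,*

$$\lambda_{\min}(A+E)\ge\frac{\delta}{\phi(p)},\qquad\kappa_2(A+E)\le\phi(p)\max\Big(1,\frac{\lambda_{\max}(A)}{\delta}\Big).\tag{4.3}$$

*Proof.* Each completed elimination step reduces the order by $k\ge b/2$, so there are at most $2p$ such steps. Multiplying the congruences (3.1) gives

$$A=XBX^T,\qquad\|X\|_2,\ \|X^{-1}\|_2\le(2K)^{4p}=\chi.$$

Define $E=X\,\Delta B\,X^T\succeq0$. We show next that $B+\Delta B$ is positive definite. It then follows from Lemma 3.3 that step 3 is well defined and factorizes $A+E=X(B+\Delta B)X^T$.

*Conditioning.* Let $\lambda=\max(0,\lambda_{\max}(B))$. In case (a) the eigenvalues of $B+\Delta B$ lie in $[\delta',\lambda+\delta']$. In case (b),

$$A_*-YHY^T=(I-YY^T)A_*+YY^TA_*(I-YY^T)$$

has 2-norm at most $2\beta$, and

$$B+\Delta B=\operatorname{diag}(D_*,YH_+Y^T)+\operatorname{diag}(0,A_*-YHY^T)+(3\beta+\delta')I.$$

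The first term is positive semidefinite with 2-norm at most $\lambda$. The eigenvalues of the sum therefore lie in $[\beta+\delta',\,\lambda+5\beta+\delta']$. In both cases

$$\lambda_{\min}(B+\Delta B)\ge\delta',\qquad\kappa_2(B+\Delta B)\le5+\lambda/\delta'.$$

By Theorem 4.1, $\lambda\le\chi^2\max(0,\lambda_{\max}(A))$. Hence

$$\lambda_{\min}(A+E)\ge\frac{\delta}{\chi^4},\qquad\kappa_2(A+E)\le\chi^4\Big(5+\frac{\lambda}{\delta'}\Big)\le6\chi^8\max\Big(1,\frac{\lambda_{\max}(A)}{\delta}\Big),$$

which proves (4.3).

*Size of the perturbation.* We claim that

$$\|\Delta B\|\le(1+3Kp^3)\,\mu(B,\delta').\tag{4.4}$$

In case (a) this is immediate from (4.1). In case (b), interlacing gives $\lambda_i(-H)\le\lambda_i(\delta'I-B)$, so the first term of $\Delta B$ has norm at most $\mu(B,\delta')$.

To bound the shift, let $m$ be the order of $A_*$ and put $\nu=-\lambda_{m-r}(A_*)$. By Lemmas 3.1 and 3.4,

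$$\nu\ge0,\qquad\beta\le8\sqrt p\,\Gamma^4\nu\le K\nu.$$

The matrix $(\delta'I-B)_+$ has at least $r$ eigenvalues that are at least $\nu+\delta'$. Also $I_n$ is a sum of at most $p^3$ orthogonal projectors of rank at most $r$. Therefore

$$(3\beta+\delta')\|I_n\|\le3K(\nu+\delta')\|I_n\|\le3Kp^3\mu(B,\delta'),$$

and (4.4) follows.

Next, Theorem 4.1 gives

$$\delta'-\lambda_i(B)\le\begin{cases}\chi^{-2}\,(\delta-\lambda_i(A)),&\lambda_i(A)\ge0,\\ \chi^{2}\,(\delta-\lambda_i(A)),&\lambda_i(A)<0.\end{cases}$$

Taking positive parts and using (4.1), we obtain $\mu(B,\delta')\le\chi^2\mu(A,\delta)$. Since $1+3Kp^3\le\chi$,

$$\|E\|\le\chi^2\|\Delta B\|\le\chi^5\mu(A,\delta),$$

which proves (4.2).

*Cost.* Let $m$ again be the order of $A_*$. The bounds of Lemma 3.2 telescope, so the completed steps cost at most $(n^3-m^3)/3+O(n^3/p)$. There is at most one rejected step, and it costs $O(n^2b)=O(n^3/p)$. Step 2 also costs $O(n^2b)$. The Cholesky factorization of $\widehat A_*$ costs $m^3/3+O(m^2)$. The at most $2p$ applications of Lemma 3.3 cost $O(n^3/p)$. The sum is as stated. □

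**COROLLARY 4.3.** *Let $\omega(n)\to\infty$. For all sufficiently large $n$ there is a choice $p=p(n)$ for which Algorithm DF satisfies* (O1)–(O4) *with $\phi=\omega(n)$, in the model of section 1. This holds in every unitarily invariant norm, uniformly in $A$ and $\delta>0$.*

*Proof.* Take the largest power of two $p$ with $32\le p\le n^{1/3}$ and $\phi(p)\le\omega(n)$. It exists for large $n$ and tends to infinity with $n$. □

Two further consequences are worth recording. First, suppose that $A$ is not positive definite and that the algorithm is run with tolerance $\phi(p)\delta$. Then $\lambda_{\min}(A+E)\ge\delta$, with no loss of a factor, while $\|E\|_2\le\phi(p)^2\mu_2(A,\delta)$.

Second, if $A$ is positive definite then Lemma 3.4 shows that no step is rejected. The diagonal entries of $D_*$ and the eigenvalues of the small matrix $A_*$, once sorted, then approximate every eigenvalue of $A$ to within the factor $\chi^2$, however ill conditioned $A$ is. This is a rank-revealing property of the kind raised at the end of [4, section 3].

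## 5. Comparison with existing algorithms

Many modified Cholesky algorithms fall into one of two classes. Those of [4], [18] alter only the block diagonal factor of an $\mathrm{LDL^T}$ factorization, while those of [11], [21], [22] perturb only the diagonal of $A$. An elementary example shows that neither class can satisfy (4.2) with a factor independent of $n$, however much work is spent on pivoting.

**THEOREM 5.1.** *Let $n\ge2$ and $0<\delta\le1$. Put $v=n^{-1/2}(1,\dots,1)^T$ and $A=2nI-(2n+1)vv^T$, and suppose that $A+E$ is positive semidefinite.*

(a) *Let $PAP^T=LDL^T$, with $P$ any permutation matrix, $L$ unit lower triangular, and $D$ block diagonal with pivot blocks of order 1 or 2. If $E$ arises from changing only those blocks of $D$ that have an eigenvalue less than $\delta$, then $\|E\|_2\ge(n/4)\,\mu_2(A,\delta)$.*

(b) *If $E$ is diagonal, then $\|E\|_F\ge(\sqrt n/2)\,\mu_F(A,\delta)$.*

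*Proof.* The matrix $A$ has the simple eigenvalue $-1$, with eigenvector $v$, and its other eigenvalues equal $2n$. Thus $\mu_2(A,\delta)=\mu_F(A,\delta)=1+\delta\le2$, and $v^TEv\ge1$.

Every proper principal submatrix of $A$ has smallest eigenvalue at least $2n-(2n+1)(n-1)/n>1$. Each pivot block but the last is a Schur complement within such a submatrix, so its eigenvalues also exceed 1. In (a), therefore, only the last block is changed, and $E$ is zero outside a principal submatrix of order at most 2. Hence $1\le v^TEv\le2\|E\|_2/n$.

In (b) we have $1\le v^TEv=\operatorname{trace}(E)/n\le\|E\|_F/\sqrt n$. □

Theorem 4.2 replaces the exponential factor in (1.1), and the corresponding factors in the other bounds of [4], by a constant. It also extends the perturbation bound to the Frobenius norm, in which the algorithm of [4] aims to be nearly optimal. By Theorem 5.1(a), the same improvement could not come from another pivoting strategy with $1\times1$ and $2\times2$ pivots, such as the randomized strategy of [9]. Reimer's algorithm [20] also perturbs off-diagonal entries, but its bound for $\|E\|$ is in terms of $n$ and the entries of $A$, and its bound for $\kappa_2(A+E)$ is exponential in $n$.

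A constant ratio is easy to obtain if (O4) is given up. The optimal perturbation (4.1) can be computed from a spectral decomposition of $A$, for which the standard reduction to tridiagonal form alone costs $4n^3/3$ flops. In the 2-norm a multiple of the identity suffices. It can be found by repeated trial factorizations [19, section 3.4], or by the Lanczos method with a random start, for which the iteration bound in [15] grows with $(\|A\|_2/\delta)^{1/2}$. Neither approach gives the cost in Theorem 4.2 uniformly in $A$ and $\delta$, and both are subject to Theorem 5.1(b).

The earlier algorithms keep important advantages. Those of [8], [11], [21], [22] have only $O(n^2)$ overhead, and all the algorithms cited are much simpler than Algorithm DF. Moreover, $\phi(p)$ is so large that (4.2) improves on (1.1) only for very large $n$.

## 6. Concluding remarks

The objectives (O1)–(O3) can be met with a factor independent of the dimension, deterministically and in all unitarily invariant norms at once, for an arbitrarily small relative increase over the cost of Cholesky factorization when $n$ is large. We have not tried to optimize the constants. We have also not analyzed rounding errors or carried out numerical experiments, and we make no claim about practical efficiency.

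Two questions remain open. The factor $\phi(p)$ is exponential in $p$ because we multiply the condition numbers of $O(p)$ elimination steps, each of which is bounded by $\exp(O(\log^2p))$. A factor polynomial in $p$ would give a far more useful tradeoff. We also do not know whether a single absolute constant $\phi$ is attainable in $n^3/3+o(n^3)$ flops with conventional matrix multiplication; Corollary 4.3 gives every unbounded rate of growth, but not a constant.
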